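# Iterative AIXI beyond the Arithmetical Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Would AIXI carry out its own plans? We ask this for the iterative value function, the original definition of AIXI's infinite-horizon objective, which counts rewards only on histories that never end. For every universal mixture, each policy has a history at which its value is almost 0 although the optimal value is almost 1. Hence no policy is $\varepsilon$-optimal for any $\varepsilon<1$. We then consider the agent that correctly anticipates its own later decisions and chooses each action optimally up to $\varepsilon$. This agent exists, and our main result determines its complexity: for every universal mixture and every $\varepsilon\le 1/1000$, an oracle computes such an agent if and only if it solves every computable game tree. In particular, the agent lies outside the arithmetical hierarchy, and the sets computed by all its versions are exactly the hyperarithmetical sets.

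## 1 Introduction

The reinforcement learning agent AIXI plans with a universal mixture $\xi$ of lower semicomputable environments [Hut05]. This mixture is a semimeasure, so it gives positive probability to the interaction coming to an end. The *recursive* value function keeps the rewards collected before the end. The original *iterative* value function discards them.

Leike and Hutter [LH15a, LH18] separated the two definitions and placed the resulting agents in the arithmetical hierarchy. Their upper bounds are $\Delta^0_3$ for the recursive agent and $\Delta^0_4$ for the iterative agent. For iterative AIXI they obtain $\Pi^0_2$-hardness with a specially built universal machine, and incomputability with an arbitrary one.

That analysis identifies an optimal policy with one that always takes the first action of an optimal plan. For the iterative value function these are different things. Suppose the agent is repeatedly offered a long stream of rewards in exchange for a small risk of ending. It wants to accept today. It also wants to refuse in the distant future, because later rewards are discounted while a later end cancels today's rewards in full. When the future arrives it reasons in the same way, and accepts again.

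Such preferences are called *time-inconsistent*. The classical treatment [Str55, Pol68] distinguishes the *naive* agent, which keeps replanning, from the *sophisticated* agent, which chooses the best action given what it will actually do later. Lattimore and Hutter [LH14] use the latter concept for discount functions that change with the agent's age. Here the discount function is fixed, and the conflict comes from the mass missing in $\xi$.

We ask whether sophisticated AIXI exists and how incomputable it is. Table 1 gives the answers.

| Iterative AIXI | Exists | Complexity |
|---|---|---|
| $\varepsilon$-optimal, $\varepsilon<1$ | no (Theorem 10) | |
| naive | yes | can be $\Delta^0_4$ [LH15a] |
| sophisticated, $0<\varepsilon\le 10^{-3}$ | yes (Theorem 12) | equivalent to solving all computable games; never hyperarithmetical (Corollary 15) |

**Table 1.** Three readings of iterative AIXI. All entries hold for every universal mixture.

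Our existence proof adapts the elimination procedure of Flesch and Predtetchinski [FP17] for games with upper semicontinuous payoffs; see also [PS11]. Le Roux and Pauly [LP15] study the incomputability of equilibria when the game is given as input. Our lower bound has to work with one fixed $\xi$, of which we know only that it dominates every environment up to a constant. This leaves much freedom in AIXI's behavior [LH15b]. Moreover, AIXI learns to disregard risks that it has repeatedly survived [MEH16], whereas our reduction needs risks that stay credible at every depth. We overcome this by finding accurate copies of prescribed decision problems inside an arbitrary universal mixture.

## 2 Preliminaries

### 2.1 Games and Hyperarithmetical Sets

A *tree* is a nonempty prefix-closed subset of $\mathbb N^*$, and a *path* is an infinite branch. The empty string is $\epsilon$.

**Definition 1 (Game).** A *game* is a computable tree $T$. A *solution* of $T$ is a set $B\subseteq T$ such that for all $x\in T$,
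$$x\in B\iff \exists n.\; xn\in T\setminus B.$$
An oracle *solves all games* iff it computes a solution of every game.

Think of two players who extend $x$ in turn, where a player who cannot move loses. If $T$ has no path, its unique solution is the set of positions won by the player to move. In general, solutions are the complements of graph kernels, whose connection to infinitary logic is studied in [BGW12].

A set is *hyperarithmetical* iff it is $\Delta^1_1$. These sets include all arithmetical sets and the first-order theory of $\mathbb N$, and they are closed under the Turing jump. We use two basis theorems [Sac90, Ch. III]. Every nonempty $\Sigma^1_1$ class has a member computable from Kleene's $\mathcal O$ (Kleene). For each set $A$ that is not hyperarithmetical, it also has a member that does not compute $A$ (Gandy, Kreisel, and Tait).

**Lemma 2 (Hyperarithmetical Sets as Games).** For every hyperarithmetical set $A$ there is a game whose unique solution $B$ satisfies $n\in A\iff\langle n\rangle\in B$.

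*Proof.* There are uniformly computable trees $T_n^0,T_n^1$ such that $T_n^0$ has a path iff $n\in A$, and $T_n^1$ has a path iff $n\notin A$. From position $\langle n\rangle$, let the first player descend in $T_n^0$ and the second in $T_n^1$, in turn. Every play is finite, and the player whose tree has a path wins. ∎

### 2.2 Environments

As for the lower bounds in [LH15a], the actions are $\mathcal A=\{\alpha,\beta\}$ and the percepts are the observation-reward pairs $e=(o,r)\in\mathcal E=\{0,1\}^2$. A *history* is a string $h\in(\mathcal A\times\mathcal E)^*$. An *environment* is a map $\nu$ from histories to $[0,1]$ with $\nu(h)\ge\sum_e\nu(hae)$ for all $h$ and $a$. The lower semicomputable environments form the class $\mathcal M$.

We fix an arbitrary *universal* $\xi\in\mathcal M$: for every $\nu\in\mathcal M$ there is a $w>0$ with $\xi\ge w\nu$. Every universal mixture has this property.

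**Assumption 3.** The discounts $\gamma_t\ge0$ and their tails $\Gamma_t:=\sum_{i\ge t}\gamma_i<\infty$ are computable, and $0<\Gamma_t\le2\Gamma_{t+1}$ for all $t$.

This covers $\gamma_t=c^t$ for computable $c\in[1/2,1)$, and $\gamma_t=1/(t(t+1))$.

### 2.3 The Iterative Value Function

A *policy* $\pi$ maps histories to actions.

**Definition 4 (Iterative Value [Hut05, LH15a]).** For $t=|h|+1$, and with actions chosen by $\pi$,
$$V^\pi_\nu(h):=\frac1{\Gamma_t}\lim_{m\to\infty}\sum_{e_{t:m}}\frac{\nu(ha_te_t\dots a_me_m)}{\nu(h)}\sum_{i=t}^m\gamma_ir_i. \tag{1}$$
The value is $0$ if $\nu(h)=0$. We write $V^\pi_\nu(ha)$ for the value of taking action $a$ and then following $\pi$, and $V^*_\nu:=\sup_\pi V^\pi_\nu$.

The pair $\nu,\pi$ induces a probability distribution on the finite and infinite continuations of $h$. The value (1) is the expectation of the variable that equals the *return* $G_t:=\Gamma_t^{-1}\sum_{i\ge t}\gamma_ir_i$ on infinite continuations and $0$ on finite ones. The *survival probability* $S^\pi_\nu(h)$ is the probability of an infinite continuation, and $S^\pi_\nu(ha)$ is defined likewise. Thus $V^\pi_\nu\le S^\pi_\nu$. We drop the subscript when $\nu=\xi$.

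**Definition 5 (Optimal, Naive, and Consistent Policies).** Let $\varepsilon>0$. In the environment $\nu$, a policy $\pi$ is

- *$\varepsilon$-optimal* iff $V^\pi_\nu(h)>V^*_\nu(h)-\varepsilon$ for all $h$;
- *naive* iff $\pi(h)\in\arg\max_aV^*_\nu(ha)$ for all $h$;
- *$\varepsilon$-consistent* iff $V^\pi_\nu(h)>V^\pi_\nu(ha)-\varepsilon$ for all $h$ and $a$.

*Sophisticated AIXI* is any $\varepsilon$-consistent policy for $\xi$.

The first notion is that of [LH15a], and it implies the third. A consistent policy is a subgame-perfect $\varepsilon$-equilibrium between the agent's successive selves.

## 3 Mazes inside Universal Mixtures

### 3.1 The Construction

Fix a rational $\delta\in(0,1/10]$.

**Definition 6 (Maze).** A *maze* is a computable set of *rooms*, including an *entrance* and a distinct *exit*, with the following computable data. Each room other than the exit is one of two kinds.

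- A *coin room* has two successor rooms $u_0,u_1$.
- A *choice room* has a rational *tolerance* $\kappa\in[\delta,1/10]$ and one *move* for each action. A move has a target room, a rational *wage* $r\in[0,1]$, and a rational *success probability* $s\in[0,1]$. It is *sure* if $s=1$, a *gamble* if $0<s<1$, and a *door* if $s=0$.

We require that rooms can be ranked by natural numbers such that both successors of a coin room have lower rank, and every choice room has a sure move to a room of lower rank.

Wages are paid in *corridors*. The corridor for wage $r$ at time $t$ is a nonempty reward string $r_t\dots r_m$ such that $|G_t-r|\le\delta$ for all later rewards. We can compute one from $r$ and $t$. Indeed, Assumption 3 gives $\gamma_i\le\Gamma_{i+1}$, so the greedy expansion writes $r\Gamma_t$ as $\sum_{i\ge t}\gamma_ir_i$ with $r_i\in\{0,1\}$. Hence a search for a string with $|\sum_{i=t}^m\gamma_ir_i-r\Gamma_t|+\Gamma_{m+1}<\delta\Gamma_t$ terminates.

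Given a maze, we define an environment $\mu$ that runs nested attempts at it. An attempt at level $i$ bets that $\xi/\mu\le q_i:=(1-\delta)^i$ at its start. Reaching the exit starts an attempt one level deeper. An attempt that loses its bet is made harmless and restarted. Dominance implies that there is a deepest level at which the bet can succeed, and there $\xi$ has to imitate $\mu$.

Formally, every history $h$ with $\mu(h)>0$ has a *location*, which is a room or a place in a corridor. It also has a *stack* $(h_0,\dots,h_k)$ of prefixes of $h$. The entry $h_i$ is *refuted* iff $\xi(h_i)>q_i\mu(h_i)$. The empty history has $\mu(\epsilon)=1$, is located at the entrance, and has stack $(\epsilon)$. A history that arrives at the exit is at once pushed onto the stack and relocated to the entrance.

Let $\xi_n\nearrow\xi$ be a computable rational approximation. The conditional $\mu$-probabilities after $h$ and action $a$ are given by the first applicable rule.

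**(R1)** If $\xi_{|h|}(h_i)>q_i\mu(h_i)$ for some $i$, take the least such $i$. The percept is $(0,0)$ with probability 1. The new history replaces $h_i,\dots,h_k$ on the stack and is located at the entrance.

**(R2)** In a coin room, the percept $(j,0)$ has probability $1/2$ and leads to $u_j$, for $j=0,1$. We call this toss *tilted* iff $\xi(g)>q_k\mu(g)$ for $g=ha(0,0)$.

**(R3)** In a corridor, the percept is $(0,r_i)$ with probability 1, where $r_i$ is the corridor's next reward. The last percept of a corridor leads to the target room.

**(R4)** In a choice room, consider the move for $a$. The first percept $e^*=(0,r_t)$ of its corridor gets probability $s$. If $s<1$, we search in parallel for the following events. The first one found assigns the remaining probability $1-s$.

- (a) For some $z\in\{(1,0),(1,1)\}$ we have $\sum_{e\ne z}\xi(hae)>(s+2\kappa)q_k\mu(h)$. The remainder goes to $z$, which leads to the exit.
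- (b) Some stack entry is refuted. The remainder goes to $(1,0)$, which leads to the exit.
- (c) The move is a door and the most recent toss was tilted. The remainder goes to $e^*$, which starts the corridor as for a sure move.

If no event is found, the remainder is never assigned.

Each history receives positive probability at most once. At that moment we know its location, its stack, and its exact rational probability. All searched events are $\Sigma^0_1$. Therefore $\mu\in\mathcal M$, and $\xi\ge w\mu$ for some $w>0$.

### 3.2 Accuracy

The entry $h_0=\epsilon$ is not refuted, and an unrefuted entry at level $i$ requires $q_i\ge w$. So among the stacks without refuted entries there is a longest one. We fix it as $(h_0,\dots,h_k)$ and put $h^*:=h_k$.

The history $h^*$ is at the entrance. Every extension $h$ of $h^*$ with $\mu(h)>0$ has a stack that begins with $h_0,\dots,h_k$. We call $h$ *inner* if this is its whole stack and *outer* otherwise, and define
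$$\lambda(h):=\frac{\xi(h)}{q_k\mu(h)}.$$
Rule (R1) never applies to inner histories. We call $h$ *clean* iff it is inner and $\lambda(h)\le1$. Thus $h^*$ is clean. Along a sure move from an inner history, $\mu$ is constant and so $\lambda$ does not increase.

**Lemma 7 (Lower Bound on $\xi$).** All inner and outer histories $h$ satisfy $\lambda(h)\ge1-\delta$. If $h$ is outer, then $S^\pi(h)\ge(1-\delta)/\lambda(h)$ for every policy $\pi$.

*Proof.* Let $h$ be outer. All its extensions with positive $\mu$-probability are outer, and by maximality of $k$ their entries at level $k+1$ are refuted. Hence every search in (R4) succeeds, and $\mu$ loses no mass after $h$.

Fix the actions after $h$. Some $\xi_n$ witnesses that the level $k+1$ entry of $h$ is refuted. So within a bounded number of steps, (R1) replaces this entry on every continuation. The histories $g$ that first replace it form a finite prefix-free set with $\sum_g\mu(g)=\mu(h)$. Each $g$ is itself refuted, so
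$$\xi(h)\ge\sum_g\xi(g)\ge q_{k+1}\mu(h).$$
This says that $\lambda(h)\ge1-\delta$. Summing this bound over the $\pi$-continuations of $h$ of any fixed length gives total $\xi$-mass at least $q_{k+1}\mu(h)$. This proves the bound on $S^\pi(h)$.

For inner histories in rooms we use induction on the rank, noting that arrivals at the exit are outer. In a choice room, follow a sure move to lower rank. In a coin room, $\lambda$ is at least the mean of its values at the two successors. Finally, in a corridor $\lambda$ is at least its value at the corridor's end. ∎

**Lemma 8 (Values of Moves).** Let $h$ be inner and in a choice room of tolerance $\kappa$, with $\lambda(h)\le1+\kappa$. Let $\pi$ be any policy, and let the move for $a$ have wage $r$ and success probability $s$.

1. If the move is a door and the last toss was tilted, it acts as a sure move (it is *open*). Any other door (*closed*) has $V^\pi(ha)\le10\kappa$.
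2. If the move is sure or a gamble, let $g$ be the history at the end of its corridor when $\pi$ is followed after $a$. Then
$$|S^\pi(ha)-sS^\pi(g)|\le10\kappa,\qquad |V^\pi(ha)-rsS^\pi(g)|\le10\kappa.$$
For a gamble, $\lambda(g)\le1+2\kappa/s$.

*Proof.* Suppose $s<1$. Event (b) is false because $h$ is inner. If (a) were found first, then Lemma 7 applied to $haz$ would give
$$\lambda(h)>s+2\kappa+(1-\delta)(1-s)\ge1+\kappa,$$
a contradiction. So for a door after a tilted toss, (c) is found first.

For a gamble or a closed door, (c) is false, and so (a) must be false for both $z$. For a gamble this yields $\xi(g)\le(s+2\kappa)q_k\mu(h)$, which is the bound on $\lambda(g)$. In either case, the two sums in (a) together count every percept at least once and $e^*$ twice. By Lemma 7, $\xi(hae^*)\ge s(1-\delta)q_k\mu(h)$, so
$$\sum_e\frac{\xi(hae)}{\xi(h)}\le\frac{2(s+2\kappa)-s(1-\delta)}{1-\delta}\le\frac{s+5\kappa}{1-\kappa}\le s+7\kappa.$$
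This proves part 1. The bound $s+7\kappa$ is trivial for sure moves.

In part 2, the $\xi$-probability of reaching $g$ is $p=s\lambda(g)/\lambda(h)\ge s-2\kappa$. The probability of surviving without reaching $g$ is at most $s+7\kappa-p$. Let $Y\in[0,1]$ vanish on finite continuations and have conditional mean $y$ given $g$. Then
$$sy-2\kappa\le py\le\mathbb E[Y]\le s+7\kappa-p(1-y)\le sy+9\kappa.$$
Apply this to the indicator of survival, where $y=S^\pi(g)$. Then apply it to $G_t$ times that indicator, where $|y-rS^\pi(g)|\le\delta$. ∎

The next lemma keeps errors from accumulating, however deep we go into the maze.

**Lemma 9 (Coins and Walks).** Let $h$ be clean and let $\pi$ be any policy.

1. If $h$ is in a coin room, its successors $g_0,g_1$ under $\pi$ satisfy $\lambda(g_j)\le1+\delta$. If the toss is not tilted then $\lambda(g_0)\le1$, and if it is tilted then $\lambda(g_1)\le1$. Moreover, $S^\pi(h)$ is within $\delta$ of $(S^\pi(g_0)+S^\pi(g_1))/2$.
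2. If $\pi$ leads from $h$ to $g$ by any number of sure moves, then $|S^\pi(h)-S^\pi(g)|\le\delta$. If $\pi$ makes sure moves forever without reaching the exit, then $S^\pi(h)\ge1-\delta$.

*Proof.* We have $\lambda(g_0)+\lambda(g_1)\le2$, and both terms are at least $1-\delta$. The toss is tilted iff $\lambda(g_0)>1$. Each $g_j$ has conditional $\xi$-probability $\lambda(g_j)/(2\lambda(h))\ge(1-\delta)/2$. This gives part 1. In part 2, every history $g$ on the walk has conditional probability $\lambda(g)/\lambda(h)\ge1-\delta$. ∎

## 4 The Complexity of Sophisticated AIXI

### 4.1 Nonexistence of Optimal Policies

Our first maze is the sequence of offers from the introduction. A policy that ever refuses is nearly worthless at that moment. A policy that always accepts is nearly worthless at the start.

**Theorem 10 (No Policy is $\varepsilon$-Optimal).** For every $\theta>0$ and every policy $\pi$ there is a history $h$ with $V^*(h)>1-\theta$ and $V^\pi(h)<\theta$. Hence $\xi$ has no $\varepsilon$-optimal policy for any $\varepsilon<1$.

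*Proof.* Assume that $\theta<1/2$ is rational. Put $s:=1-\theta/2$ and choose $N$ with $s^N<\theta/2$. Choose $\delta$ such that $\kappa:=4^N\delta$ satisfies $22N\kappa<\theta/2$.

The maze has rooms $u_0,\dots,u_N$, with entrance $u_0$ and exit $u_N$. For $j<N$, the room $u_j$ is a choice room of tolerance $4^j\delta$. Action $\alpha$ is a sure move to the exit with wage 0. Action $\beta$ is a gamble with success probability $s$, wage 1, and target $u_{j+1}$.

Let $g_0:=h^*$, and let $g_{j+1}$ be the end of the $\beta$-corridor from $g_j$ under $\pi$. Since $s\ge1/2$, Lemma 8 inductively gives $\lambda(g_j)\le1+4^j\delta$.

For $j<N$, consider playing $\beta$ at $g_j$ and $\alpha$ ever after. By Lemmas 7 and 8, the survival probability is at least $1-2\kappa$ on arrival at the exit, and at least $1-12\kappa$ at the end of the $\beta$-corridor. Hence
$$V^*(g_j)\ge s-22\kappa>1-\theta.$$

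If $\pi(g_j)=\alpha$ for some $j<N$, then $V^\pi(g_j)\le10\kappa<\theta$. Otherwise $S^\pi(g_j)\le sS^\pi(g_{j+1})+10\kappa$ for all $j<N$, so
$$V^\pi(g_0)\le S^\pi(g_0)\le s^N+10N\kappa<\theta.\qquad∎$$

Naive policies fall under the second case: from $h^*$ they survive with probability less than $\theta$, by their own beliefs.

Theorem 10 corrects the assertion in [LH15a] that every environment has an iteratively optimal policy. The existence theorem invoked there concerns expected discounted rewards, and (1) is not of that form. The policies constructed for the upper bounds of [LH15a] maximize $V^*_\nu(ha)$ exactly or approximately, so those bounds should be read as bounds for the naive agent.

### 4.2 Upper Bounds

This subsection applies to any environment $\nu$. A *plan* is a map $p:\mathcal E^*\to\mathcal A$, and its continuation after the percept $e$ is $p_e(y):=p(ey)$. The plans form a Cantor space. Let $v(h,p)$ be the iterative value of following $p$ after $h$.

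Let $v_m(h,p)$ be the $m$-th term of the limit (1), with $\Gamma_{m+1}$ added to the inner sum of rewards. It depends on finitely many values of $p$ and decreases to $v(h,p)$. So $v(h,\cdot)$ is upper semicontinuous.

A *family* $P$ assigns a closed set $P(h)$ of plans to every history. It is *viable* iff all these sets are nonempty. Families are ordered by pointwise inclusion. Following the idea of [FP17], we discard a plan if some action is better however play continues within $P$:
$$P[h,a]:=\{p\mid p(\epsilon)=a\text{ and }p_e\in P(hae)\text{ for all }e\},$$
$$\Phi(P)(h):=\Big\{p\in P[h,\alpha]\cup P[h,\beta]\;\Big|\;v(h,p)\ge\max_a\inf_{p'\in P[h,a]}v(h,p')\Big\}.$$
Here $\inf\emptyset=\infty$. These sets are closed by upper semicontinuity, and $\Phi$ is monotone. It preserves viability, because $\Phi(P)(h)$ contains $P[h,a]$ for the maximizing action $a$.

**Lemma 11 (From Families to Policies).** If $P^0,P^1,\dots$ are viable families with $P^i\subseteq\Phi(P^{i+1})$, then there is an $\varepsilon$-consistent policy for every $\varepsilon>0$.

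*Proof.* We choose plans $p^h\in P^{|h|}(h)$ recursively, starting with any element of $P^0(\epsilon)$. Given $p^h$, choose for each action $a$ a plan $p^{ha}\in P^{|h|+1}[h,a]$ with
$$v(h,p^{ha})<v(h,p^h)+\varepsilon. \tag{2}$$
This is possible by the definition of $\Phi$. For $a=p^h(\epsilon)$ we take $p^{ha}:=p^h$. Put $p^{hae}:=(p^{ha})_e$ and $\pi(h):=p^h(\epsilon)$. Then $\pi$ follows $p^h$ after $h$. So $V^\pi_\nu(h)=v(h,p^h)$ and $V^\pi_\nu(ha)=v(h,p^{ha})$, and (2) is the claim. ∎

**Theorem 12 (Consistent Policies Exist).** Every environment has an $\varepsilon$-consistent policy for every $\varepsilon>0$.

*Proof.* Iterate $\Phi$ transfinitely from the largest family, taking intersections at limit stages. The families decrease, and by compactness they stay viable. So we reach a viable fixed point $P$. Apply Lemma 11 with $P^i:=P$. ∎

An oracle that solves games need not compute this fixed point. However, Lemma 11 only needs an iteration of $\Phi$ along an infinite descending sequence. We obtain one by the method of pseudohierarchies [Har68], using the alternative between a hierarchy and a descending sequence familiar from [Goh19].

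**Theorem 13 (Solving Games Suffices).** If $X$ solves all games, then $X$ computes an $\varepsilon$-consistent policy for every $\nu\in\mathcal M$ and $\varepsilon>0$.

*Proof.* We may take $\varepsilon$ rational.

*Coding.* A set $Z$ of pairs $(h,c)$, with $c$ a basic clopen set of plans, codes the family $P$ obtained by deleting each such $c$ at $h$. Unions of codes code intersections. By compactness, whether a clopen set meets $P[h,a]$ is arithmetical in $Z$. Together with $v=\inf_mv_m$, this shows that the infima in the definition of $\Phi$ are arithmetical in $Z$. So is the code
$$\Psi(Z):=\{(h,c)\mid c\cap\Phi(P)(h)=\emptyset\}$$
of $\Phi(P)$, by a single formula.

A *hierarchy* on a recursively enumerable tree $R$ is a relation $H$, with columns $H_\tau$, such that for all $\tau\in\mathbb N^*$ and all $j$,
$$H(\tau,j)\iff\tau\in R\ \wedge\ j\in\Psi\Big(\bigcup_nH_{\tau n}\Big). \tag{3}$$
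Let $P_\tau$ be the family coded by $H_\tau$. Then $P_\tau=\Phi(\bigcap_nP_{\tau n})$ for $\tau\in R$, and $P_\tau$ is the largest family for $\tau\notin R$. We call $H$ viable iff every $P_\tau$ is viable.

Let $\mathrm{Th}(H)$ be the first-order theory of $(\mathbb N,+,\cdot,H)$. We include a function symbol for concatenation, so that $H$ occurs on the right of (3) only in atoms $H(\tau n,j')$.

*A self-referential tree.* The theories of viable hierarchies on $R$ form a $\Pi^0_2$ class, uniformly in an index for $R$: they are the sets that obey Tarski's truth conditions and contain one specific sentence. Adjoining least witnesses turns a $\Pi^0_2$ class into the set of paths of a computable tree, uniformly and without changing Turing degrees. By the recursion theorem we may take this tree to be $R$ itself. Thus we have:

> (†) Every path of $R$ computes the theory of a viable hierarchy on $R$, and every such theory computes a path of $R$.

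*The oracle $X$ computes a path of $R$.* Consider the game whose first move selects a sentence, written with $\neg,\vee,\exists$. The subsequent moves are:

- from $\neg\varphi$ to $\varphi$;
- from $\varphi\vee\psi$ to $\neg\varphi$ or $\neg\psi$;
- from $\exists n\,\varphi(n)$ to any instance $\neg\varphi(n)$;
- from $H(\tau,j)$, with its terms evaluated, to the negation of the right side of (3);
- from a true arithmetical atom to $0=1$, with no move from a false one.

Let $B\le_TX$ be a solution, and label a position *true* iff it is in $B$. The labels obey the truth conditions along the moves. In particular, positions ending in a sentence without $H$ are labeled correctly.

Suppose two positions ending in the same sentence have different labels. The true one has a move to a false position, and the same move leads from the false one to a true position. By repeated search, $X$ computes an infinite sequence of such disagreements. It must pass through infinitely many atoms $H(\tau_0,j_0),H(\tau_1,j_1),\dots$, where $\tau_{i+1}$ is a child of $\tau_i$. Each of these atoms is labeled true at some position, hence so is the conjunct $\tau_i\in R$ of (3). So the $\tau_i$ give a path of $R$.

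Otherwise the label depends only on the sentence, and $X$ computes $\mathrm{Th}(H)$ for a hierarchy $H$ on $R$. There are three cases.

1. $H$ is viable. Then (†) gives a path.
2. Some $P_\sigma$ and $P_\tau$ are incomparable. Then $\sigma,\tau\in R$, and by monotonicity $\bigcap_mP_{\sigma m}$ and $\bigcap_nP_{\tau n}$ are incomparable. Hence some $P_{\sigma m}$ and $P_{\tau n}$ are incomparable. (If not, either every $P_{\tau n}$ contains some $P_{\sigma m}$, or some $P_{\tau n}$ is contained in all of them. Both make the intersections comparable.) Repeated search with $\mathrm{Th}(H)$ gives a path.
3. The families form a chain and some $P_\tau$ is not viable. Then $\tau\in R$ and $\bigcap_nP_{\tau n}$ is not viable. By compactness some $P_{\tau n}$ is not viable. Again repeated search gives a path.

*The policy.* Let $f\le_TX$ be a path of $R$. By (†) it computes $\mathrm{Th}(H)$ for a viable hierarchy $H$. The families $P^i:=P_{f_{1:i}}$ satisfy the hypothesis of Lemma 11 by monotonicity.

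We make the choices in that lemma canonical. Start with the leftmost plan of $P^0(\epsilon)$. For $a\ne p^h(\epsilon)$, take the first basic clopen set that meets $P^{|h|+1}[h,a]$ and on which $v(h,\cdot)<v(h,p^h)+\varepsilon$. One exists by upper semicontinuity. Let $p^{ha}$ be the leftmost plan in the intersection. From $f$ and $h$ we can now compute a first-order definition of $p^h$ from $H$. Then $\mathrm{Th}(H)$ tells us $\pi(h)$. ∎

### 4.3 Lower Bounds

We now make the agent's selves perform backward induction on an arbitrary game. A self hardly cares about distant rewards, but it cares fully about distant risks. So survival probabilities can carry information across any distance.

Each position $x$ has a *judge*, who may enter an infinite hallway with one offer for each move from $x$. An offer is accepted iff its move leads to a losing position, and accepting roughly halves the survival probability. The judge enters the hallway iff no offer will be accepted.

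Two further devices are needed. *Guards* between the offers rule out the situation in which every self takes a bad offer because it expects the next one to do so. The halving is done by a coin, and doors place the next judge on a side of the coin on which $\xi$ is still accurate.

**Theorem 14 (Sophisticated AIXI Solves All Games).** Let $\pi$ be $\varepsilon$-consistent for $\xi$ with $\varepsilon\le10^{-3}$. Every game $T$ has a solution $B\le_T\pi$ such that $\{n\mid\langle n\rangle\in B\}$ is many-one reducible to $\{h\mid\pi(h)=\beta\}$.

*Proof.* Put $\delta:=10^{-6}$. We use the maze in Table 2, with entrance $\mathrm{Start}(0)$ and all tolerances equal to $\delta$. Here $x$ ranges over the nonempty elements of $T$ and $y$ over the nonempty elements of $\mathbb N^*$. For $y\notin T$, the name $\mathrm{Judge}(y)$ stands for $\mathrm{Doom}$.

| Room | Move for $\alpha$ | Move for $\beta$ |
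|---|---|---|
| $\mathrm{Start}(n)$ | $0\to\mathrm{Start}(n+1)$ | $0\to\mathrm{Judge}(\langle n\rangle)$ |
| $\mathrm{Judge}(x)$ | $1/8\to\mathrm{Guard}(x,0)$ | $1\to\mathrm{Doom}$ |
| $\mathrm{Guard}(x,n)$ | $1\to\mathrm{Offer}(x,n)$ | $2/5\to$ exit |
| $\mathrm{Offer}(x,n)$ | $2/5\to\mathrm{Guard}(x,n+1)$ | $1\to\mathrm{Coin}(xn)$ |
| $\mathrm{Left}(y)$ | door, $1\to\mathrm{Doom}$ | $1/20\to\mathrm{Judge}(y)$ |
| $\mathrm{Right}(y)$ | door, $1\to\mathrm{Judge}(y)$ | $1/20\to\mathrm{Doom}$ |
| $\mathrm{Doom}$ | $0\to$ exit | gamble with $s=1/10$, $1\to$ exit |

**Table 2.** Moves are written as wage $\to$ target and are sure unless marked otherwise. The coin room $\mathrm{Coin}(y)$ has successors $u_0=\mathrm{Left}(y)$ and $u_1=\mathrm{Right}(y)$.

The ranks are 0 for the exit, 1 for Doom and Guard, 2 for Judge and Offer, 3 for Start, Left and Right, and 4 for Coin.

Write $S:=S^\pi$. Call the number $rsS(g)$ of Lemma 8 the *score* of a move. Open doors count as sure moves, and closed doors have score 0. Consider an inner history in a choice room with $\lambda\le1+\delta$. By Lemma 8 and $\varepsilon+20\delta<0.002$, the policy $\pi$ never takes a move there whose score is $0.002$ or more below that of the other move.

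*Step 1: Doom.* Let $h$ be inner and in Doom, with $\lambda(h)\le1+\delta$. The gamble ends at an outer history $g$ with $\lambda(g)\le1+20\delta$, so $S(g)\ge1-21\delta$ by Lemma 7. Since $\alpha$ scores 0, we get $\pi(h)=\beta$ and $|S(h)-0.1|\le13\delta$.

*Step 2: Judges.* Let $h$ be clean and in $\mathrm{Judge}(y)$. If $\pi(h)=\beta$, then $|S(h)-0.1|\le23\delta$ by Step 1 and Lemma 8. If $\pi(h)=\alpha$, then $y\in T$. Since $\beta$ scores at least $0.0999$, the end $g$ of the $\alpha$-corridor has $S(g)/8>0.0979$. Hence $S(h)>0.78$.

*Step 3: Coins.* Let $c$ be clean and in $\mathrm{Coin}(y)$. By Lemma 9, both successors have $\lambda\le1+\delta$.

If the toss is not tilted, the left successor is clean and both doors are closed. On both sides $\beta$ scores at least $0.0999/20>0.002$, by Steps 1 and 2. So $\pi$ goes to $\mathrm{Judge}(y)$ on the left and to Doom on the right.

If the toss is tilted, the right successor is clean and both doors are open. On both sides $\alpha$ scores at least $0.0999$ and $\beta$ at most $0.05$. So $\pi$ goes to Doom on the left and to $\mathrm{Judge}(y)$ on the right.

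In either case, one side leads to Doom and the other to a clean history $J(c)$ in $\mathrm{Judge}(y)$. By Lemmas 8 and 9 and the preceding steps,
$$S(c)\le0.101\ \text{ if }\pi(J(c))=\beta,\qquad 0.439\le S(c)\le0.551\ \text{ if }\pi(J(c))=\alpha. \tag{4}$$

*Step 4: The hallway.* Let $h$ be clean and in $\mathrm{Judge}(x)$, with $x\in T$. Starting from $h$, take $\alpha$ in every room and follow $\pi$ in the corridors. Let $g_n$ and $o_n$ be the resulting histories in $\mathrm{Guard}(x,n)$ and $\mathrm{Offer}(x,n)$. Let $c_n$ be the history in $\mathrm{Coin}(xn)$ reached from $o_n$ by taking $\beta$ and then following $\pi$. All these histories are clean. We claim that
$$\pi(h)=\beta\iff\exists n.\;\pi(J(c_n))=\alpha. \tag{5}$$

At $g_n$, action $\beta$ scores at least $0.4(1-\delta)$ by Lemma 7. Consistency gives $S(g_n)\ge V^\pi(g_n)\ge0.39$. So at $o_n$ the score of $\alpha$ lies in $[0.156,0.4]$, while the score of $\beta$ is $S(c_n)$. By (4),
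$$\pi(o_n)=\beta\iff\pi(J(c_n))=\alpha.$$

From $o_n$, therefore, $\pi$ makes sure moves forever, or until it reaches the exit, or until it reaches some $c_m$ with $S(c_m)\ge0.439$. In all three cases $S(o_n)\ge0.438$ by Lemmas 7 and 9. This is the score of $\alpha$ at $g_n$, where $\beta$ scores at most $0.4$. Hence $\pi(g_n)=\alpha$ for every $n$.

At $h$, the score of $\beta$ lies in $[0.0999,0.1001]$. If the right side of (5) holds, then $\pi$ walks from $g_0$ to the first such $c_n$. Then $S(g_0)\le0.552$ and $\alpha$ scores at most $0.069$, so $\pi(h)=\beta$. Otherwise $\pi$ stays in the hallway forever. Then $S(g_0)\ge1-\delta$ and $\alpha$ scores at least $0.124$, so $\pi(h)=\alpha$. This proves (5).

*Step 5: The solution.* Let $J_{\langle n\rangle}$ be the history in $\mathrm{Judge}(\langle n\rangle)$ reached from $h^*$ by taking $\beta$ in $\mathrm{Start}(n)$ and $\alpha$ at every other step. It is clean, and it is computable from $n$ because $h^*$ is a fixed string. Given $J_x$ with $x\in T$, put $J_{xn}:=J(c_n)$, where $c_n$ is defined as in Step 4 for $h=J_x$.

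Let $B$ contain the nonempty $x\in T$ with $\pi(J_x)=\beta$, and include the root iff Definition 1 demands it. For $xn\notin T$ we have $\pi(J_{xn})=\beta$ by Step 1. Thus (5) says that $B$ is a solution of $T$.

The map $n\mapsto J_{\langle n\rangle}$ is the many-one reduction if all $\langle n\rangle$ are in $T$. We may assume this: adding the missing $\langle n\rangle$ as leaves puts them outside $B$ and affects only the root.

To compute $J_x$ for longer $x$ we need $\pi$, and we need to know which tosses are tilted. The latter is $\Sigma^0_1$, so $B\le_T\pi\oplus\emptyset'$. Finally, consider the game of depth two in which $\langle n,m\rangle$ is a position iff program $n$ halts within $m$ steps. The many-one reduction for this game shows $\emptyset'\le_T\pi$. Hence $B\le_T\pi$. ∎

**Corollary 15 (Complexity of Sophisticated AIXI).** For every universal $\xi$ and every $0<\varepsilon\le10^{-3}$:

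1. An oracle computes an $\varepsilon$-consistent policy for $\xi$ iff it solves all games.
2. A set is computable from every $\varepsilon$-consistent policy for $\xi$ iff it is hyperarithmetical. In that case it is many-one reducible to each of them.
3. No $\varepsilon$-consistent policy for $\xi$ is hyperarithmetical, but some such policy is computable from Kleene's $\mathcal O$.

*Proof.* Part 1 combines Theorems 13 and 14. By Lemma 2 and Theorem 14, every hyperarithmetical set is many-one reducible to every $\varepsilon$-consistent policy $\pi$. If $\pi$ were hyperarithmetical, it would therefore compute its own jump, which is impossible. For rational $0<\varepsilon'\le\varepsilon$, the $\varepsilon'$-consistent policies form an arithmetical class, which is nonempty by Theorem 12. The two basis theorems give the remaining claims. ∎

## 5 Discussion

The iterative value function admits no policy that is even roughly optimal at all histories (Theorem 10). An agent that ignores the conflict between its selves can be arithmetical, but at some histories it follows a course that it believes to be almost surely fatal. An agent that anticipates the conflict exists (Theorem 12), but it decides every sentence of first-order arithmetic, and every other hyperarithmetical set (Corollary 15). The oracles that compute it depend neither on the universal machine, nor on the discount function, nor on the small constant $\varepsilon$.

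This strengthens the case made in [LH15a] for the recursive value function. There, switching to it saves one level of the arithmetical hierarchy. Recursively optimal policies are consistent for their own value function and can be $\Delta^0_3$. So for agents that predict themselves correctly, the switch lowers the complexity from above every hyperarithmetical level to $\Delta^0_3$.

We used $\Gamma_t\le2\Gamma_{t+1}$ only to pay fractional wages with binary rewards. Theorem 10 does not need this condition, and neither does Corollary 15 if $1/20$, $1/8$, and $2/5$ are added to the possible rewards.

Our policies are deterministic, as in [LH15a], and Theorem 14 uses this: a stochastic policy could accept each offer with small probability and so spoil the hallway. We leave open the complexity of stochastic $\varepsilon$-consistent policies. We also do not know whether $\xi$ has an exactly consistent policy, one with $V^\pi(h)\ge V^\pi(ha)$ everywhere. If it does, Theorem 14 applies to it.
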